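# Sharp Limits on Mid-trial Redesign of Group Sequential Comparisons of Restricted Mean Survival Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate-adjusted estimates of a difference in restricted mean survival times (RMSTs) have independent increments across interim analyses. For the log-rank test, the same property allows enrollment and follow-up to be changed in mid-trial. This paper determines how far that freedom extends to RMSTs when the type I error must be controlled however the change depends on the interim survival data. The results are asymptotic and concern one-sided tests under local alternatives to equal hazards in the treatment-stratified Cox model.

Suppose first that the usual group sequential test is to be used whenever the plan is kept. We give a necessary and sufficient condition for a change of design to leave any chance of rejection, and we find the exact power envelope after a change at the last interim analysis. Under uniform accrual, once enrollment has closed, ending the trial before its next scheduled analysis leaves every such procedure with no chance of a later rejection.

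We then allow any planned test. For any finite set of redesign times and options, we find the greatest power that an unbiased procedure can have under the original plan. With uniform accrual over $A$ years, restriction time $\tau$, and closely spaced opportunities to end the trial, the usable fraction of the information tends to $(1-\tau/A)^+$. The bounds are attained by linear score tests whose weights depend on the underlying null distribution.

## 1 Introduction

The restricted mean survival time (RMST) is the expected survival time up to a horizon $\tau$. A difference in RMSTs remains interpretable when hazards are not proportional, and it can be monitored during a trial with staggered entry. Murray and Tsiatis (1999) developed group sequential (GS) tests based on Kaplan–Meier curves, and Li et al. (2026) give design calculations for them. Zhang, Logan and Martens (2025) treated the covariate-adjusted estimator of Zucker (1998) under a treatment-stratified Cox model. They showed that its successive values have independent increments, so that standard stopping boundaries apply.

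For other endpoints, independent increments have also led to methods for changing a design in mid-trial. One computes the null probability, given the interim data, that the planned test will reject. The remainder of the trial may then be replaced by any test with that conditional level (Proschan and Hunsberger, 1995; Müller and Schäfer, 2001). Nothing is lost if the plan is kept. Schäfer and Müller (2001) and Wassmer (2006) developed adaptive log-rank tests, and Danzer and Dormuth (2024) let the whole interim survival curves guide a test of equal curves. Herrmann and Blanche (2026) study sample size recalculation for RMSTs.

Bauer and Posch (2004) observed that adaptive log-rank tests can fail when decisions use secondary outcomes of patients still under follow-up. The remedies of Jenkins et al. (2011) and Irle and Schäfer (2012) fix those patients' follow-up in advance. Magirr et al. (2016) examine the consequences, including the inability to shorten the trial.

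RMSTs present an obstacle even when there are no secondary outcomes. Equal RMSTs are compatible with early benefit and late harm, or the reverse. Data collected before and after an interim analysis weight early and late survival differently, so the conditional error depends on the unknown shape of the treatment effect. Nuisance parameters in conditional errors were studied by Posch et al. (2004) for the $t$-test and by Gutjahr et al. (2011) more generally; see also Brannath and Fischer (2026). We know of no earlier result that identifies which changes of an RMST trial are possible, or that bounds the power of all valid procedures.

This paper gives three such results. All are asymptotic, for one-sided tests near a null distribution with equal hazards. Theorem 1 assumes that the test of Zhang, Logan and Martens is used whenever the plan is kept, and characterizes the changes after which rejection remains possible. Theorem 2 gives the greatest power after a change at the last interim analysis. Theorem 3 allows any planned test and any finite collection of redesign times and options. It gives the exact loss of power that these options impose on unbiased procedures.

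Several ideas in the proofs come from elsewhere. We combine Gaussian power functions by the composition rules familiar from Dong, Roth and Su (2022). The duality between least favorable directions and linear statistics is in the spirit of Donoho (1994). A special case of our optimal test uses left-truncated data from each stage, as proposed by Keiding et al. (1987). The lower bound in that case resembles the limits on test supermartingales found by Ramdas et al. (2022).

Section 2 defines the problem and states the theorems. Section 3 evaluates them under uniform accrual, and Section 4 discusses their scope. The regularity conditions and proofs are in the Appendix.

## 2 Methods

### 2.1 Data Notation

Calendar time is denoted by $u$ or $v$, and time since entry by $t$. There are $n$ potential patients. Patient $j$ has treatment indicator $W_j$, covariates $\mathbf Z_j$, event time $T_j$ and censoring time $C_j$. Write $\rho_i=P(W_j=i)$, with $i=1$ for treatment and $i=0$ for control.

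A *design* specifies entry times $E_j$, with distribution function $F$, and a calendar time at which the trial ends. We allow $E_j=\infty$, so different designs may enroll different numbers of patients. The data available at calendar time $v$ generate the $\sigma$-field $\mathcal F_v$.

A *stage* is a calendar interval $(v,u]$. Its *exposure* is

$$g(t)=F(u-t)-F(v-t),\qquad 0\le t\le\tau.$$

This is the probability that a patient's follow-up time $t$ falls within the stage.

### 2.2 Covariate-adjusted RMSTs under Local Alternatives

The stratified Cox model gives arm $i$ the hazard $\lambda_{0i}(t)\exp(\boldsymbol\beta^T\mathbf Z)$. Let $\mu_i$ be the RMST of arm $i$. We test $\mu_1\le\mu_0$ against $\mu_1>\mu_0$.

Fix a distribution $P_0$ under which both arms have hazard $\lambda_0(t)\exp(\boldsymbol\beta_0^T\mathbf Z)$, conditional survival function $S(t\mid\mathbf Z)$, and the same censoring law. Define

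$$s(t)=E\{e^{\boldsymbol\beta_0^T\mathbf Z}\,1(T\wedge C\ge t)\},\qquad h(t)=\int_t^\tau E\{e^{\boldsymbol\beta_0^T\mathbf Z}S(x\mid \mathbf Z)\}\,dx,$$

and define a finite measure on $[0,\tau]$ by

$$m(dt)=\frac{h(t)^2\lambda_0(t)}{\rho_0\rho_1s(t)}\,dt.$$

Its density is continuous, and is positive on $[0,\tau)$. For an exposure $g$, write

$$\|\psi\|_g^2=\int\psi^2g\,dm,\qquad V_g(f)=\int\frac{f^2}{g}\,dm,$$

with $0/0=0$ and $x/0=\infty$ for $x>0$.

Local treatment effects are indexed by continuous functions $\theta$ on $[0,\tau]$. Put $\omega_j=(\rho_1-W_j)/(\rho_0\rho_1)$. Under $P_{n,\theta}$, the hazard of patient $j$ on $[0,\tau]$ is multiplied by

$$\exp\left[n^{-1/2}\omega_j\{\theta(t)+\kappa_n\}h(t)/s(t)\right],\tag{1}$$

and all other components of $P_0$ are unchanged. These distributions belong to the stratified Cox model.

With $\kappa_n=0$, differentiation of the RMSTs gives $\sqrt n(\mu_1-\mu_0)\to\delta(\theta)$, where

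$$\delta(\theta)=\int\theta\,dm.$$

By the intermediate value theorem, we can choose constants $\kappa_n\to0$ so that $\sqrt n(\mu_1-\mu_0)=\delta(\theta)$ exactly for large $n$. We do so, and call $\theta$ *null* if $\delta(\theta)=0$. Expectation under $P_{n,\theta}$ is written $E_\theta$.

Let $M_j$ be the counting process martingale of patient $j$ under $P_0$, before administrative censoring. The score of a stage $(v,u]$ with exposure $g$ is

$$X_g(\psi)=n^{-1/2}\sum_{j=1}^n\omega_j\int_0^\tau\psi(t)\frac{h(t)}{s(t)}\,1(v<E_j+t\le u)\,M_j(dt).\tag{2}$$

Its variance under $P_0$ is $\|\psi\|_g^2$.

Consider planned analyses at times $\tau<u_1<\dots<u_K$. Put $G_k(t)=F(u_k-t)$ and $I_k=1/V_{G_k}(1)$. Let $Z_k$ be the standardized covariate-adjusted RMST difference at $u_k$, with covariates averaged over the patients enrolled by then. The expansion in the proof of Theorem 1 of Zhang, Logan and Martens (2025) becomes, under $P_0$,

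$$Z_k=\sqrt{I_k}\,X_{G_k}(1/G_k)+o_p(1).\tag{3}$$

Indeed, their term involving $\hat{\boldsymbol\beta}$ cancels between the arms, and Fubini's theorem turns the remaining integral into (2). We use nothing about $Z_k$ beyond (3).

The *GS test* stops and rejects at the first $k$ with $Z_k>z_k$. The boundaries are chosen to give asymptotic level exactly $\alpha$.

### 2.3 Flexible Tests under Staggered Entry

Fix a planned design and finitely many redesign times. At each redesign time $v$ there is a finite *menu* of other designs, each agreeing with the plan up to $v$. Option $d$ ends at a time $u_d\ge v$, and $g_d$ denotes the exposure of $(v,u_d]$ under that option.

A *rule* decides, from all the data in $\mathcal F_v$, whether to keep the plan or switch to an option. A switch is final. Rules may depend on $n$.

A *flexible test* consists of a test $\phi_n$ for the plan and a test $\phi_{n,d}$ for each option. These are arbitrary $[0,1]$-valued functions of the data collected under the respective designs. Let $\pi_n(\theta)$ be the overall rejection probability under a given rule. The flexible test has *level* $\alpha$ if, for every rule,

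$$\limsup_n\pi_n(\theta)\le\alpha\quad\text{whenever }\delta(\theta)\le0.$$

It is *unbiased* if also, for every rule, $\liminf_n\pi_n(\theta)\ge\alpha$ whenever $\delta(\theta)>0$.

These requirements involve only distributions near $P_0$. Our bounds therefore apply to tests that meet them throughout the model.

### 2.4 Large-sample Limits on Redesign of the GS Test

Let the only redesign time be an interim analysis $u_k$, with $k<K$. Let $\mathcal C_n$ be the event that the GS test has not stopped by that analysis. A flexible test *extends* the GS test if $\phi_n$ is the GS test and each $\phi_{n,d}$ equals 1 outside $\mathcal C_n$.

For the remaining analyses $l=k+1,\dots,K$, define

$$w_l=\frac{G_k}{G_l},\qquad\sigma_l^2=\int\frac{G_l-G_k}{G_l^2}\,dm.$$

Call option $d$ *viable* if there are a real number $c$ and probabilities $p_{k+1},\dots,p_K$ summing to one such that

$$V_{g_d}\Big(c-\sum_{l>k}p_lw_l/\sigma_l\Big)\le1.\tag{4}$$

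**Theorem 1.** *Suppose that Conditions (A)–(D) of the Appendix hold.*

*(a) If $d$ is not viable, every level-$\alpha$ extension of the GS test satisfies*

$$E_\theta(1_{\mathcal C_n}\phi_{n,d})\to0\quad\text{for every }\theta.$$

*(b) There is a level-$\alpha$ extension for which $\liminf_nE_\theta(1_{\mathcal C_n}\phi_{n,d})>0$ for every $\theta$ and every viable $d$.*

Thus a switch to an option that is not viable amounts to stopping for futility, whatever is observed afterward.

At the last interim analysis, $k=K-1$, write $w=w_K$ and $\sigma=\sigma_K$. Viability then says that the set

$$\Gamma_d=\{c:V_{g_d}(c-w)\le\sigma^2\}$$

is nonempty. This set is closed by Fatou's lemma and bounded because $g_d\le1$. Let $c_d$ be its largest element.

**Theorem 2.** *Suppose that Conditions (A)–(D) hold, $k=K-1$, and $d$ is viable. Let $\xi_1,\dots,\xi_K$ be jointly normal with means zero, unit variances, and correlations $(I_i/I_l)^{1/2}$ for $i\le l$. If $\delta=\delta(\theta)>0$, every level-$\alpha$ extension satisfies*

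$$\limsup_nE_\theta\phi_{n,d}\le P\Big(\xi_l+\delta\sqrt{I_l}>z_l\text{ for some }l<K,\ \text{ or }\ \xi_K+c_d\,\delta\sqrt{I_K}>z_K\Big).\tag{5}$$

*A single level-$\alpha$ extension attains this bound for all such $\theta$ and all viable options.*

The best test after a switch therefore behaves like the planned test with the final drift multiplied by $c_d$.

### 2.5 Large-sample Power of Unbiased Flexible Tests

We now allow any planned test. Let $v_1<\dots<v_L$ be the redesign times, with menus $\mathcal D_1,\dots,\mathcal D_L$. Set $v_0=0$ and $\mathcal D_0=\varnothing$, and let $v_{L+1}>v_L$ be the planned end. Let $g_k$ be the planned exposure of $(v_{k-1},v_k]$.

Given $f_1,\dots,f_L\in L^2(m)$, put $f_0=0$, $f_{L+1}=1$ and $b_{L+1}=0$. For $k=L,\dots,0$, define

$$b_k=\max\Big\{b_{k+1}+V_{g_{k+1}}(f_{k+1}-f_k),\ \ \max_{d\in\mathcal D_k}\min_{c\in\mathbb R}V_{g_d}(c-f_k)\Big\}.\tag{6}$$

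The second term is omitted when the menu is empty. Set

$$J=1\Big/\inf_{f_1,\dots,f_L}b_0,$$

with $1/\infty=0$. Here $f_k(t)$ is the share of the evidence about time $t$ that comes from data collected by $v_k$. The variance $b_k$ left for later data must suffice for every available continuation.

**Theorem 3.** *Suppose that Conditions (A)–(C) hold. Every unbiased level-$\alpha$ flexible test satisfies*

$$\limsup_nE_\theta\phi_n\le\Phi\big\{\Phi^{-1}(\alpha)+\delta(\theta)\sqrt J\big\}\quad\text{whenever }\delta(\theta)>0.\tag{7}$$

*A single unbiased level-$\alpha$ flexible test attains this bound for all such $\theta$.*

With empty menus, $J=I(v_{L+1})$, where $I(u)=1/V_{F(u-\cdot)}(1)$ is the information of the covariate-adjusted estimator. Hence $J/I(v_{L+1})$ is the best efficiency compatible with the menus. This loss is incurred in a trial that never uses any of its options.

## 3 Example

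Suppose that accrual under the plan is uniform on $[0,A]$. Let $\bar m$ be $m$ normalized to a probability measure, with mean $\bar t$ and variance $\nu$.

**Corollary 1.** *Consider the setting of Theorem 1.*

*(a) Suppose $A\le u_k<u_{k+1}\le A+\tau$. No option that enrolls no further patients and ends before $u_{k+1}$ is viable.*

*(b) Suppose $k=K-1$, $v=u_k<A$ and $u_K=A+\tau$. Closing enrollment at $v$ and ending at $v+\ell$, with $\ell>0$, is viable if and only if*

$$\int t\,(t/\ell-1)^+\,\bar m(dt)\le A-v.$$

*In that case $c_d=v/A$.*

*(c) In the setting of (b), continuing enrollment as planned and ending at $v+\ell\le A$ is viable if and only if*

$$\ell\ge\frac{\nu}{A-v+\bar t}.$$

For illustration, take $A=6$ and $\tau=2$ years, the enrollment period and horizon of the trial reanalyzed by Zhang, Logan and Martens. Suppose there is no loss to follow-up and the baseline hazard is constant. As that hazard tends to zero, the density of $\bar m$ tends to $3(\tau-t)^2/\tau^3$.

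In this limit, with $y=\ell/\tau\le1$, the integral in (b) equals $\tau(1-y)^4(2+3y)/(20y)$. At a last interim analysis at 5.5 years, closing enrollment is viable only with at least about 0.41 years of further follow-up. If enrollment continues, 0.15 years suffices. At an interim analysis at 6 years or later, the final analysis cannot be brought forward at all.

**Corollary 2.** *Consider the setting of Theorem 3, with planned end $A+\tau$ and $I_{\max}=I(A+\tau)$.*

*(a) Suppose there is one redesign time, $v_1\ge A$, and the options change only the end time. Then $J=I(u_*)$, where $u_*$ is the earliest end time among the plan and the options. In particular, $J=0$ if $u_*<\tau$.*

*(b) Suppose every menu includes ending immediately. Then*

$$J=\sum_{k=1}^{L+1}\frac1{V_{g_k}(1)}.$$

*If all stages have length at most $\epsilon$, then*

$$\left|\frac J{I_{\max}}-\Big(1-\frac\tau A\Big)^+\right|\le\frac{2\epsilon}A.$$

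*If the option to end immediately is replaced by ending after a further time $\ell$, the resulting value of $J$ tends to this sum as $\ell\downarrow0$.*

The limiting fraction in (b) does not depend on the hazard, the covariates or the censoring law. For the four combinations of accrual period and horizon in the simulations of Zhang, Logan and Martens, it takes the following values.

| $A$ | $\tau$ | Limiting $J/I_{\max}$ |
|---|---|---|
| 2 | 1 | $1/2$ |
| 2 | 1.5 | $1/4$ |
| 4 | 1 | $3/4$ |
| 4 | 1.5 | $5/8$ |

When $A<\tau$, part (a) shows that one option to end the trial between times $A$ and $\tau$ is enough to reduce the local power of every unbiased test to $\alpha$.

## 4 Discussion

Independent increments justify monitoring an RMST difference along a fixed design. They do not permit arbitrary changes based on the interim survival curves. The theorems identify which changes the GS test can accommodate and what a given menu costs an unbiased test. They place no restriction on rules that use only the interim test statistics, for which the usual argument from independent increments remains available.

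Theorem 1 relies on retaining the planned test at its full level and allowing no asymptotic excess of type I error. It does not quantify the excess incurred by a test that violates its conclusion. Reserving part of $\alpha$ for an option, with a Bonferroni correction, restores a positive chance of rejection after the switch. Theorem 3 gives the cost of the stronger requirement that the procedure remain unbiased under every rule.

Attainment is meant in the usual sense of a local power envelope. The attaining tests may be randomized, and their weights depend on $P_0$. We have not analyzed estimated weights or the level of these tests at fixed null distributions with crossing hazards. These qualifications do not affect the impossibility statements. The full power envelope after a switch before the last interim analysis remains open; Theorem 1 determines when that power is zero.

## Appendix: Proofs of Theorems 1, 2 and 3

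### A Regularity Conditions

**(A)** The vectors consisting of $(W_j,\mathbf Z_j,T_j,C_j)$ and the entry times under all designs are independent and identically distributed. The entry times are independent of $(W_j,\mathbf Z_j,T_j,C_j)$. The covariates are bounded, and $0<\rho_1<1$.

**(B)** Under $P_0$, $W$ is independent of $(\mathbf Z,T,C)$, and $T$ and $C$ are independent given $\mathbf Z$. The functions $\lambda_0$ and $s$ are continuous and positive on $[0,\tau]$.

**(C)** Each accrual distribution is continuous on $\mathbb R$ and vanishes on $(-\infty,0]$. An option offered at $v$ assigns the planned entry time whenever either the planned or the modified entry time is at most $v$.

**(D)** We have $F(u_1-\tau)>0$ and $I_1<\dots<I_K$, and expansion (3) holds. The boundaries are, or converge in probability to, finite constants $z_k$ with $P(\xi_k>z_k\text{ for some }k)=\alpha$.

Throughout, $0<\alpha<1$, and $\theta,\eta,\zeta$ denote continuous functions on $[0,\tau]$.

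### B Conditional Distributions of the Stagewise Scores

**Lemma 1.** *Under each design, the sequences $P_{n,\theta}$ are mutually contiguous. For a stage $(v,u]$ with exposure $g$, the log likelihood ratio of $P_{n,\theta}$ to $P_0$, conditional on $\mathcal F_v$, is*

$$X_g(\theta)-\tfrac12\|\theta\|_g^2+o_p(1).$$

*If $\|\psi\|_g<\infty$, then under $P_{n,\theta}$ the conditional law of $X_g(\psi)$ given $\mathcal F_v$ converges weakly, in probability, to*

$$N\Big(\int\psi\theta g\,dm,\ \|\psi\|_g^2\Big).$$

*Scores from finitely many disjoint stages after $v$ converge jointly to independent limits.*

*Proof.* Patients remain independent given $\mathcal F_v$. Under $P_0$, each summand in (2) has conditional mean zero, because $\mathcal F_v$ reveals a patient's history only up to follow-up time $v-E_j$.

The averaged conditional variances converge to $\|\psi\|_g^2$ by the law of large numbers. The conditional Lindeberg sum has expectation tending to zero, since the summands are identically distributed and square integrable. Martingale integrals over disjoint stages are uncorrelated. The Lindeberg theorem and the Cramér–Wold device give the assertions under $P_0$.

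Let $a_j(t)$ be the exponent in (1), which is uniformly $O(n^{-1/2})$. Let $N_j$ be the event counting process. The conditional log likelihood ratio is

$$\sum_j\int_0^\tau 1(v<E_j+t\le u)\Big\{a_j\,dN_j-(e^{a_j}-1)\,1(T_j\wedge C_j\ge t)\,e^{\boldsymbol\beta_0^T\mathbf Z_j}\lambda_0\,dt\Big\}.$$

A second-order expansion and the law of large numbers give the stated approximation. Taking $v=0$ gives contiguity by Le Cam's first lemma.

Under $P_0$, every subsequence has a further subsequence along which the joint conditional laws of the scores and log likelihood ratio converge almost surely. Apply Le Cam's third lemma to these conditional laws (van der Vaart, 1998, Chapter 6). It shifts the limiting mean of $X_g(\psi)$ by its covariance with $X_g(\theta)$, which is $\int\psi\theta g\,dm$. Contiguity transfers the convergence in probability to $P_{n,\theta}$. ∎

By contiguity, $o_p(1)$ has the same meaning under every fixed $\theta$.

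For $r\ge0$ and $a\in[0,1]$, put

$$\Phi_r(a)=\Phi\{\Phi^{-1}(a)+r\}.$$

This function is increasing and uniformly continuous in $a$. It satisfies $\Phi_r\circ\Phi_{r'}=\Phi_{r+r'}$ and $|\Phi_r-\Phi_{r'}|\le|r-r'|$.

**Lemma 2.** *Let $\varphi_n\in[0,1]$ be a function of the data through a stage $(v,u]$ with exposure $g$. For any $\theta,\eta$ and $r\ge0$,*

$$E_\theta\{\Phi_r(\varphi_n)\mid\mathcal F_v\}\le\Phi_{r'}\{E_\eta(\varphi_n\mid\mathcal F_v)\}+o_p(1),\qquad r'=\big(r^2+\|\theta-\eta\|_g^2\big)^{1/2}.$$

*Proof.* Adjoin an independent variable $\xi$ that is $N(0,1)$ under $\eta$ and $N(r,1)$ under $\theta$. Define $\varphi'=1\{\xi>-\Phi^{-1}(\varphi_n)\}$. Given the trial data, its expectation is $\varphi_n$ under $\eta$ and $\Phi_r(\varphi_n)$ under $\theta$.

Let $\Lambda_n$ be the conditional likelihood ratio of $\theta$ to $\eta$ for the stage data and $\xi$. By Lemma 1, the conditional law of $\log\Lambda_n$ under $\eta$ converges to $N(-r'^2/2,r'^2)$. Thus, for every $x>0$,

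$$E_\theta(\varphi'\mid\mathcal F_v)-xE_\eta(\varphi'\mid\mathcal F_v)\le1-E_\eta(\Lambda_n\wedge x\mid\mathcal F_v)=e(x)+o_p(1).$$

Here $e(x)=1-E\{\exp(r'\xi_0-r'^2/2)\wedge x\}$, with $\xi_0$ standard normal.

The Neyman–Pearson lemma for a normal mean gives $\Phi_{r'}(a)=\inf_{x>0}\{xa+e(x)\}$. By compactness, finitely many values of $x$ approximate this infimum to any given accuracy, uniformly over $a\in[0,1]$. The result follows. ∎

### C A Duality Lemma

We use the following consequence of the Riesz representation theorem. Suppose a linear functional on continuous functions is bounded by $a\|\zeta\|_g$. Then it has the form $\int\psi g\zeta\,dm$ with $\|\psi\|_g\le a$. Its density $f=\psi g$ with respect to $m$ is unique, lies in $L^2(m)$, and satisfies $V_g(f)\le a^2$.

**Lemma 3.** *For $f\in L^2(m)$ and $a\ge0$, define*

$$\gamma(x)=\inf\Big\{\int f\zeta\,dm+a\|\zeta\|_g:\ \delta(\zeta)=x\Big\}.$$

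*If $\gamma(x)>-\infty$ for some $x$, then $c=\gamma(1)$ is finite and $V_g(c-f)\le a^2$.*

*Proof.* The function $\gamma$ is subadditive, positively homogeneous and never $+\infty$. If it is finite at $x_0$, the inequality $\gamma(x_0)\le\gamma(x)+\gamma(x_0-x)$ makes it finite everywhere.

It follows that $\gamma(0)=0$ and $\gamma(1)+\gamma(-1)\ge0$. Hence $cx\le\gamma(x)$ for all real $x$. Therefore

$$\int(c-f)\zeta\,dm\le a\|\zeta\|_g\quad\text{for all }\zeta,$$

and the Riesz representation above applies. ∎

### D Proof of Theorem 1

Write $\mathcal F=\mathcal F_{u_k}$, $B_\theta=E_\theta(\phi_n\mid\mathcal F)$ and $B^d_\theta=E_\theta(\phi_{n,d}\mid\mathcal F)$. For $l>k$, define

$$Y_l=X_{G_k}(1/G_l)-z_l/\sqrt{I_l},\qquad y_l(\theta)=\Big(Y_l-\int w_l\theta\,dm\Big)\Big/\sigma_l.$$

The score $X_{G_l-G_k}(1/G_l)$ has limiting conditional mean $\delta(\theta)-\int w_l\theta\,dm$ and variance $\sigma_l^2>0$. Thus (3) and Lemma 1 give

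$$P_{n,\theta}\big\{Z_l-\delta(\theta)\sqrt{I_l}>z_l\mid\mathcal F\big\}=\Phi\{y_l(\theta)\}+o_p(1).\tag{8}$$

Fix a level-$\alpha$ extension and a null $\eta$. The rule that switches to $d$ exactly when $B^d_\eta>B_\eta$ has rejection probability

$$E_\eta\phi_n+E_\eta(B^d_\eta-B_\eta)^+.$$

The first term tends to $\alpha$, so $B^d_\eta\le B_\eta+o_p(1)$. Lemma 2 with $r=0$ now gives, for every $\theta$ and every null $\eta$,

$$B^d_\theta\le\Phi_{\|\theta-\eta\|_{g_d}}(B_\eta)+o_p(1).\tag{9}$$

*Part (a).* Suppose $d$ is not viable. We first find a null $\eta$ and $\epsilon>0$ such that

$$\sigma_l^{-1}\int w_l\eta\,dm\ge\|\eta\|_{g_d}+\epsilon\quad\text{for all }l>k.\tag{10}$$

Consider the set of vectors $(x_l)_{l>k}$ for which some null $\eta$ satisfies

$$x_l\le\sigma_l^{-1}\int w_l\eta\,dm-\|\eta\|_{g_d}\quad\text{for all }l>k.$$

This set is a convex cone. If (10) is impossible, the cone misses the open positive orthant. A separating hyperplane then supplies probabilities $p_l$ such that $f=\sum_lp_lw_l/\sigma_l$ satisfies $\int f\eta\,dm\le\|\eta\|_{g_d}$ for every null $\eta$.

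Replacing $\eta$ by $-\eta$ shows that $\gamma(0)\ge0$ in Lemma 3, with $a=1$ and $g=g_d$. That lemma yields (4), a contradiction. So (10) can be achieved.

Let $Y^*=\max_{l>k}Y_l/\sigma_l$, and fix $M$. For $x>0$, equation (8) and the union bound give, on $\mathcal C_n\cap\{Y^*\le M\}$,

$$B_{x\eta}\le K\,\Phi\big(M-x\|\eta\|_{g_d}-x\epsilon\big)+o_p(1).$$

For all sufficiently large $y$ we have $K\Phi(-y)\le\Phi(1-y)$. Apply (9) with $\theta=0$ and the null function $x\eta$. For every sufficiently large fixed $x$, on the same event,

$$B_0^d\le\Phi(M+1-x\epsilon)+o_p(1).$$

The sequence $Y^*$ is tight. Letting $n$, then $x$, then $M$ tend to infinity proves $E_0(1_{\mathcal C_n}\phi_{n,d})\to0$. Contiguity gives the same conclusion for every $\theta$.

*Part (b).* For a viable option, choose $c$ and $(p_l)$ as in (4), and put $f=\sum_lp_lw_l/\sigma_l$. Since $f\ge0$, we may take $c\ge0$. On $\mathcal C_n$, reject after switching to $d$ if

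$$\sum_{l>k}p_lY_l/\sigma_l+X_{g_d}\{(c-f)/g_d\}+e_d>0.\tag{11}$$

Here $e_d$ is independent centered normal noise with variance $1-V_{g_d}(c-f)$. After an option that is not viable, never reject on $\mathcal C_n$.

By Lemma 1, for viable $d$ and on $\mathcal C_n$,

$$B^d_\theta=\Phi\Big\{\sum_{l>k}p_ly_l(\theta)+c\,\delta(\theta)\Big\}+o_p(1).\tag{12}$$

The argument of $\Phi$ is tight, and the probability of $\mathcal C_n$ has a positive limit. This proves the positivity claim.

To check the level, suppose $\delta=\delta(\theta)\le0$. Let $\phi_n^\circ$ be the GS test applied to the centered statistics $Z_l-\delta\sqrt{I_l}$. Then $\phi_n\le\phi_n^\circ$ and $E_\theta\phi_n^\circ\to\alpha$. On $\mathcal C_n$, equations (8) and (12) give

$$B^d_\theta\le\max_{l>k}\Phi\{y_l(\theta)\}+o_p(1)\le E_\theta(\phi_n^\circ\mid\mathcal F)+o_p(1).$$

Outside $\mathcal C_n$ we have $\phi_n^\circ=1$. Since the menu is finite, every rule has rejection probability at most $\alpha+o(1)$. ∎

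### E Proof of Theorem 2

On $\mathcal C_n$, equation (8) gives $B_\eta=\Phi\{y_K(\eta)\}+o_p(1)$ for null $\eta$. Put $\zeta=\theta-\eta$. Then (9) becomes

$$B^d_\theta\le\Phi\Big\{y_K(\theta)+\sigma^{-1}\Big(\int w\zeta\,dm+\sigma\|\zeta\|_{g_d}\Big)\Big\}+o_p(1).$$

This holds for every $\zeta$ with $\delta(\zeta)=\delta$. By Lemma 3, the infimum of the expression in parentheses is either $-\infty$ or $c\delta$ for some $c\in\Gamma_d$. In either case it is at most $c_d\delta$. Therefore, on $\mathcal C_n$,

$$B^d_\theta\le\Phi\{y_K(\theta)+c_d\delta/\sigma\}+o_p(1).\tag{13}$$

Up to $o_p(1)$, the right side is the conditional probability that $Z_K+(c_d-1)\delta\sqrt{I_K}>z_K$. Take expectations and add the probability of earlier rejection. This gives (5).

Since $w\ge0$, we have $c_d\ge0$. Use test (11) with $p_K=1$ and $c=c_d/\sigma$ for each viable option. It has level $\alpha$ by the preceding proof, and (12) gives equality in (13). ∎

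### F Proof of Theorem 3

Write $B_{k,\theta}=E_\theta(\phi_n\mid\mathcal F_{v_k})$. For $d\in\mathcal D_k$, write $B^d_{k,\theta}=E_\theta(\phi_{n,d}\mid\mathcal F_{v_k})$.

*Step 1: unbiasedness forces equal conditional errors.* Fix a null $\eta$ and a rule. For a constant $x>0$, we have $\delta(\eta+x)>0$. The rejection probability is a finite sum of expectations of tests, each under one design. Lemma 2 with $v=0$ and $r=0$ therefore gives

$$\limsup_n|\pi_n(\eta+x)-\pi_n(\eta)|=O(x).$$

Unbiasedness and the level condition imply $\pi_n(\eta)\to\alpha$.

Apply this to the rule that never switches. Apply it also to the two rules that switch only at $v_k$, to option $d$, when $B^d_{k,\eta}-B_{k,\eta}$ is respectively positive or negative. We obtain

$$B^d_{k,\eta}=B_{k,\eta}+o_p(1).$$

By Lemma 2, for any null $\eta,\eta'$ and any $d\in\mathcal D_k$,

$$B_{k,\eta'}\le\Phi_{\|\eta'-\eta\|_{g_d}}(B_{k,\eta})+o_p(1).\tag{14}$$

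*Step 2: a recursive power bound.* Define seminorms backward from $q_{L+1}=0$ by

$$\tilde q_k(\zeta)=\big\{\|\zeta\|_{g_{k+1}}^2+q_{k+1}(\zeta)^2\big\}^{1/2},$$

$$q_k(\zeta)=\inf\Big\{\tilde q_k\Big(\zeta-\sum_{d\in\mathcal D_k}\eta_d\Big)+\sum_{d\in\mathcal D_k}\|\eta_d\|_{g_d}:\ \text{each }\eta_d\text{ null}\Big\}.$$

We claim that, for every $\theta$ and every null $\eta$,

$$B_{k,\theta}\le\Phi_{q_k(\theta-\eta)}(B_{k,\eta})+o_p(1).\tag{15}$$

At $k=L+1$, both conditional expectations equal $\phi_n$. Suppose (15) holds at $k+1$. Taking conditional expectations and applying Lemma 2 gives (15) at $k$, with $\tilde q_k$ in place of $q_k$.

Use this inequality with the null function $\eta+\sum_d\eta_d$. Then remove the $\eta_d$ one at a time using (14). The subscripts of $\Phi$ add, and taking the infimum proves (15).

Let $p=\inf\{q_0(\zeta):\delta(\zeta)=1\}$. Since $B_{0,\eta}\to\alpha$, the case $k=0$ gives

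$$\limsup_nE_\theta\phi_n\le\Phi_{p\delta(\theta)}(\alpha)\quad\text{whenever }\delta(\theta)>0.\tag{16}$$

*Step 3: duality.* We prove the following assertion by backward induction. If $f_k\in L^2(m)$ and $b\ge0$ satisfy

$$\Big|\int(1-f_k)\zeta\,dm\Big|\le\sqrt b\,q_k(\zeta)\quad\text{for all }\zeta,\tag{17}$$

then the later functions in (6) can be chosen so that $b_k\le b$. At $k=L+1$, condition (17) forces $f_{L+1}=1$, as required.

Let $k\le L$. For null $\eta$ and $d\in\mathcal D_k$, we have $q_k(\eta)\le\|\eta\|_{g_d}$. Hence $|\int f_k\eta\,dm|\le\sqrt b\,\|\eta\|_{g_d}$. Lemma 3 gives

$$\min_cV_{g_d}(c-f_k)\le b.$$

Also $q_k\le\tilde q_k$. View the functional in (17) as defined on pairs $(\zeta,\zeta)$. By the Hahn–Banach theorem, extend it to all pairs, under the seminorm

$$\big\{\|\zeta_1\|_{g_{k+1}}^2+q_{k+1}(\zeta_2)^2\big\}^{1/2}.$$

This splits it into two functionals, bounded by $a_1\|\cdot\|_{g_{k+1}}$ and $a_2q_{k+1}$, with $a_1^2+a_2^2\le b$.

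The first has a density, which we write as $f_{k+1}-f_k$, satisfying $V_{g_{k+1}}(f_{k+1}-f_k)\le a_1^2$. The second then has density $1-f_{k+1}$, so induction gives $b_{k+1}\le a_2^2$. Both terms in (6) are at most $b$, proving the assertion.

If $p>0$, condition (17) holds at $k=0$ with $f_0=0$ and $b=p^{-2}$. Thus some choice of functions has $b_0\le p^{-2}$, and $p^2\le J$. This inequality is trivial if $p=0$. Together with (16), it proves (7).

*Step 4: attainment.* If $J=0$, use the constant test $\alpha$. Otherwise, take any functions with $b_0<\infty$. Truncating each $f_k$, and each constant $c$, to $[0,1]$ cannot increase any term in (6). We may therefore assume that all lie in $[0,1]$.

For $k=1,\dots,L+1$, put

$$U_k=X_{g_k}\{(f_k-f_{k-1})/g_k\}+e_k.$$

The independent centered normal noise $e_k$ brings the limiting variance up to $b_{k-1}-b_k$, which (6) permits. Under the plan, reject when

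$$\sum_kU_k>\sqrt{b_0}\,\Phi^{-1}(1-\alpha).$$

After switching to $d$ at $v_k$, replace $\sum_{i>k}U_i$ by

$$X_{g_d}\{(c-f_k)/g_d\}+e_d.$$

Here $c$ is the minimizer in (6), and $e_d$ brings the limiting variance up to $b_k$. Averaging over the noise gives $[0,1]$-valued tests.

Write $\delta=\delta(\theta)$. The planned statistic is asymptotically $N(\delta,b_0)$, so its limiting power is $\Phi_{\delta/\sqrt{b_0}}(\alpha)$. Let $\phi_n^\circ$ be the same test with $\delta$ subtracted from the statistic. Then $E_\theta\phi_n^\circ\to\alpha$.

Condition on the data and noise through stage $k$. By Lemma 1, the remaining parts of the statistics for $\phi_n^\circ$ and $\phi_{n,d}$ are asymptotically normal with the same variance $b_k$. Their means are, respectively,

$$-\int f_k\theta\,dm\qquad\text{and}\qquad c\delta-\int f_k\theta\,dm.$$

Since $c\ge0$, the conditional rejection probability after a switch is, up to $o_p(1)$, at least that of $\phi_n^\circ$ when $\delta>0$ and at most that of $\phi_n^\circ$ when $\delta\le0$. The same comparison holds directly for $\phi_n$. If $b_k=0$, then $f_k=c=1$ and the switched test equals $\phi_n$, so this case is covered too.

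Sum over the finitely many possible switches and the event of never switching. The flexible test is unbiased and has level $\alpha$.

Applying (16) to this test gives $1/b_0\le p^2$ for every choice with finite $b_0$. Hence $J=p^2$. The functions found in Step 3 have $b_0=1/J$, and their test attains (7). ∎

### G Proofs of the Corollaries

*Corollary 1(a).* Here $g_d(t)\le t/A$, each $w_l$ is continuous with $w_l(0)=1$, and $\int t^{-1}\,m(dt)=\infty$. The left side of (4) can therefore be finite only if $c=\sum_lp_l/\sigma_l$. Its argument is then

$$f=\sum_lp_l(1-w_l)/\sigma_l.$$

Take $\zeta=1/G_{k+1}$. Since $G_l\ge G_{k+1}$, the integral $\int(1-w_l)\zeta\,dm$ is at least $\sigma_l^2$. Since $w_l\le w_{k+1}$, it is also at least $\sigma_{k+1}^2$. It is thus at least $\sigma_l\sigma_{k+1}$. Consequently,

$$\int f\zeta\,dm\ge\sigma_{k+1}=\|\zeta\|_{G_{k+1}-G_k}>\|\zeta\|_{g_d}.$$

The last inequality is strict because $g_d\le G_{k+1}-G_k$, with strict inequality on $(u_d-A,\tau)$. The Cauchy–Schwarz inequality gives $V_{g_d}(f)>1$.

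*Corollary 1(b) and (c).* We have $w(t)=(v-t)/A$ and

$$\sigma^2=A^{-1}\int(A-v+t)\,m(dt).$$

In (b), $g_d(t)=\min(t,\ell)/A$. Finiteness of $V_{g_d}(c-w)$ forces $c=v/A$, and then

$$V_{g_d}(c-w)=A^{-1}\int t\max(1,t/\ell)\,m(dt).$$

In (c), $g_d=\ell/A$, so $\min_cV_{g_d}(c-w)=m([0,\tau])\,\nu/(A\ell)$. Comparing each expression with $\sigma^2$ proves the claims. ∎

*Corollary 2(a).* Every exposure after $v_1$ is at most $t/A$. If both $V_{g_2}(1-f_1)$ and $V_{g_d}(c-f_1)$ are finite, then $(c-1)^2\int t^{-1}\,m(dt)<\infty$. Hence $c=1$.

Let $g_*$ be the exposure of $(v_1,u_*]$, which is the smallest of these exposures. Then

$$b_0=V_{g_1}(f_1)+V_{g_*}(1-f_1).$$

Pointwise minimization over $f_1$ gives $V_{g_1+g_*}(1)=1/I(u_*)$. This is infinite when $u_*<\tau$.

*Corollary 2(b).* Ending immediately has exposure zero, so finiteness of (6) forces each $f_k$ to be constant. All menu terms then vanish, and

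$$b_0=\sum_k(f_k-f_{k-1})^2V_{g_k}(1).$$

The increments sum to one, and minimization gives $J=\sum_k1/V_{g_k}(1)$.

A stage ending before $\tau$ contributes zero, because its exposure vanishes near $\tau$. A stage starting at or after $A$ contributes zero, because its exposure is at most $t/A$. Every stage has $g_k\le(v_k-v_{k-1})/A$, with equality throughout $[0,\tau]$ if the stage lies within $[\tau,A]$.

Since $I_{\max}=1/m([0,\tau])$, it follows that

$$(A-\tau-2\epsilon)^+\le A\,J/I_{\max}\le(A-\tau+2\epsilon)^+.$$

Finally, for an option ending after a further time $\ell$, we have $\|\eta\|_{g_d}\downarrow0$ as $\ell\downarrow0$. By backward induction, each seminorm $q_k$ decreases pointwise to its value for ending immediately. The same is true of the infimum $p=\sqrt J$. ∎
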